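# The Exact Speed of Learning from Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a society can learn a binary state when each agent acts once, after seeing a private signal and the actions of $k$ anonymous predecessors drawn uniformly at random. Our first result gives the optimal polynomial rate over all decision rules, for every $k$. The exponent is an explicit function of the Neyman–Pearson curve of the signal, and it is always smaller than one. Our second result concerns Bayesian agents with two samples and symmetric signals, for whom there is a sharp threshold in the tail of the signal. On one side of it, the equilibrium attains the optimal rate. On the other, provided that enough agents act independently at the start, the error probability has no exponent: it oscillates forever between two envelopes, which we identify. With Gaussian signals, random sampling and observation of the most recent action then overtake each other infinitely often.

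## I. Introduction

This paper asks how much speed a society loses when its members learn from randomly chosen predecessors. Agents guess a binary state one after another. Each has a private signal and sees $k$ earlier guesses, drawn uniformly from the whole past. We study the probability $\varepsilon_n$ that agent $n$ is wrong.

Lobel, Acemoglu, Dahleh and Ozdaglar [9] compared one random observation with observation of the immediate predecessor. They obtained a logarithmic rate for the first and a polynomial rate for the second. They proposed as a general lesson that sampling the same individuals repeatedly slows the aggregation of information.

A single observation cannot settle this, because it never lets an agent compare two sources. How much of the loss is forced by the network, whatever the sample size and whatever the agents do? And how do rational agents perform against that limit? Our results are the following.

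- **The optimal rate for every sample size (Theorem 1).** We compute the supremum $\gamma_k$ of the exponents $\gamma$ for which some decision rules give $\varepsilon_n=O(n^{-\gamma})$. Let $\rho(a)$ be the least false alarm probability of a test of power $a$ based on one signal, and let $q$ be the error of an isolated agent. For Gaussian signals and for symmetric bounded signals,
$$\gamma_1=0,\qquad \gamma_2=\kappa:=1-2q,\qquad \gamma_k=1-k\rho(1/k)\quad(k\ge3).$$
The general formula also covers asymmetric signals and polynomial tails, and always gives $\gamma_k<1$.

- **The equilibrium rate with two samples (Theorem 2).** Let signals be symmetric, with private beliefs of tail index $\alpha$. If $2\kappa\alpha\le1$, then $\varepsilon_n=\Theta(n^{-\kappa})$, which has the optimal exponent. If $2\kappa\alpha>1$ and the initial group of independent agents is large enough, then
$$\limsup_n\frac{\log(1/\varepsilon_n)}{\log n}=\kappa,\qquad \liminf_n\frac{\log(1/\varepsilon_n)}{\log n}=\frac{\kappa}{(1+\kappa)\alpha}<\kappa .$$
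When $\kappa\alpha>1$, infinitely many of these agents do polynomially better than they would if everybody saw the entire history.

Both results come from the way dissent spreads. A wrong consensus is overturned only if dissent is copied faster than population growth dilutes it. One signal cannot separate justified from mistaken dissent, so mistaken dissent multiplies as well. This gives the speed limit.

The oscillation is caused by delay. Rational agents dissent while the consensus is in doubt, but their dissent takes polynomially long to prevail. By then so many have dissented that a surviving wrong consensus is extremely unlikely. Fresh dissent stops, and the error falls until it meets this small remaining risk. It stalls there until the cycle repeats.

Conditions for learning in general networks are given in [1]. We use anonymous samples, as do Banerjee and Fudenberg [3] and Smith and Sørensen [12], whereas an agent in [9] knows whom she observes. The value of a second observation appears in [3], in a continuum model without aggregate randomness. The link between social learning and urn processes [8] is used in [12] and [2]. For complete observation, Hann-Caruthers, Martynov and Tamuz [7] find the speed of the public belief. Rosenberg and Vieille [11] characterize when the expected number of mistakes is finite, under complete observation and under observation of the predecessor.

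Interventions under complete observation are studied in [4] and by Peres, Rácz, Sly and Stuhl [10], who obtain error of order $1/n$ with binary signals. We borrow from [10] the device of occasionally ignoring the sample. From Cover [5] and Drakopoulos, Ozdaglar and Tsitsiklis [6] we borrow the idea of challenging the two actions in alternating blocks. We know of no earlier determination of the exponents above, and of no earlier proof that equilibrium rates can oscillate.

Section II sets up the model and the basic estimates. Section III proves the two theorems, Section IV gives examples, and Section V concludes.

## II. Model

The state $\theta\in\{0,1\}$ is uniform, and $P_j,E_j$ denote conditioning on $\theta=j$. Agents $n=1,2,\dots$ choose actions $x_n\in\{0,1\}$ in order. Given $\theta$, their private signals are independent with law $F_\theta$. The laws $F_0,F_1$ are distinct and mutually absolutely continuous. A finite history that is possible in one state is therefore possible in the other.

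Fix $k,N\ge1$. The first $N$ agents observe nobody. For $n\ge N$, agent $n+1$ draws $k$ indices independently and uniformly from $\{1,\dots,n\}$, and learns only how many of the draws chose 1. A *profile* gives each agent her own rule, possibly privately randomized, for turning her signal and this count into an action. It is an *equilibrium* if each agent's rule minimizes $\varepsilon_n=P(x_n\ne\theta)$ given the earlier rules.

Let $W_n$ and $Y_n=n-W_n$ count the wrong and the correct actions among the first $n$. Put $Z_n=W_n/n$ and $z_n=EZ_n$. The letters $c,C$ denote positive constants that may change from line to line.

A *test for $j$* chooses an action from one signal. Its *power* is the probability of choosing $j$ in state $j$. Its *false alarm probability* is that of choosing $j$ in state $1-j$. Let $\rho_j(a)$ be the least false alarm probability at power $a$. This Neyman–Pearson curve is continuous, convex and increasing, with $\rho_j(0)=0$, $\rho_j(1)=1$ and $0<\rho_j(a)<a$ on $(0,1)$. Define $q\in(0,1/2)$ and $\kappa$ by
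$$\rho_1(1-q)=q,\qquad \kappa=1-2q .$$
The corresponding *balanced test* errs with probability $q$ in each state.

**Definition 1:** Signals are *regular* if $\sigma_j=\lim_{a\to0}\log a/\log\rho_j(a)$ exists and is positive for $j=0,1$.

Bounded likelihood ratios and Gaussian signals give $\sigma_j=1$.

Let $G_j$ be the distribution function, in state $j$, of the private belief that $\theta=1$. Then $dG_1/dG_0(r)=r/(1-r)$.

**Definition 2:** Signals are *symmetric* if $G_0$ is continuous and $G_0(r)=1-G_1(1-r)$. Symmetric signals have *tail index* $\alpha\in(0,\infty)$ if $G_0(r)=\Theta(r^\alpha)$ as $r\to0$. We use $\alpha=\infty$ to denote Gaussian signals of equal variance.

A finite index gives $\sigma_j=\alpha/(\alpha+1)$. For Gaussian signals with means $d$ standard deviations apart, $\log G_0(r)\sim-(\log r)^2/(2d^2)$. In both cases, as $r\to0$,
$$G_0(r^{1+o(1)})=G_0(r)^{1+o(1)},\qquad G_0(r)=O(r^{\alpha'})\ \text{ for every finite }\alpha'\le\alpha. \tag{1}$$

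**Proposition 1:** Let $k=2$ and let signals be symmetric. Put $v_n=EZ_n^2$, $u_n=E(1-Z_n)^2$ and $\pi_n=v_n/(u_n+v_n)$. In equilibrium, for $n\ge N$, the probability that agent $n+1$ errs given the state and the past is
$$Z_n-\kappa Z_n(1-Z_n)-h_nZ_n^2+g_n(1-Z_n)^2, \tag{2}$$
where $h_n=G_0(\pi_n)\le1-q$ and $g_n=G_1(\pi_n)\le q$. Moreover,
$$G_0(v_n)\le h_n\le G_0(2v_n),\quad g_nu_n\le h_nv_n,\quad g_n\le4h_nz_n,\quad qz_n\le\varepsilon_{n+1}\le z_n. \tag{3}$$

*Proof:* Suppose inductively that the first $n$ error indicators have the same law in both states. A split sample is then uninformative, so the agent follows her signal and errs with probability $G_1(1/2)=q$. After two ones, she chooses 0 when her private belief is below $\pi_n$. The case of two zeros is symmetric. Her error probability is thus
$$(1-h_n)Z_n^2+2qZ_n(1-Z_n)+g_n(1-Z_n)^2$$
in both states. This is (2), and it continues the induction.

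On $[0,\pi_n]$ we have $dG_1/dG_0\le v_n/u_n$, so $g_nu_n\le h_nv_n$. Hence $\varepsilon_{n+1}\le z_n$, and $z_n\le z_N=q$. It follows that $u_n-v_n=1-2z_n>0$, so $\pi_n<1/2$, $h_n\le1-q$ and $g_n\le q$. The remaining bounds follow from $1/2\le u_n+v_n\le1$, $u_n\ge1/4$ and $v_n\le z_n$. ■

For $0\le n<N$ we set $h_n=1-q$ and $g_n=q$, which makes (2) equal to $q$.

**Lemma 1:** Suppose that errors follow (2) for some deterministic $h_n\in[0,1-q]$ and $g_n\in[0,q]$. Define
$$m_n=P(Y_n=0)=\prod_{i<n}(1-h_i),\qquad H_n=\log(1/m_n),\qquad \bar m_n=(1+H_n/q)^2m_n,$$
and let $\tau$ be the first $n$ with $Y_n=2$.

(a) $P(Y_n\le2)\le\bar m_n$.

(b) $n^\kappa z_n\le E\min\{n^\kappa,\tau^{1+\kappa}\}+4\sum_{1\le i<n}g_i\,i^{\kappa-1}$.

(c) If $s\le n$ and $\sum_{s\le i<n}h_i\,i^{-1-\kappa}\le n^{-\kappa}/4$, then $EZ_n^2\ge m_s/8$.

(d) In the equilibrium of Proposition 1, for $N\le s\le n$ and $r=1,2$,
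$$EZ_n^r\le\bar m_s+\big(s^{1+\kappa}n^{-\kappa}\big)^r .$$

*Proof:* (a) The probability that agent $i+1$ is correct is an average of $h_i$, $1-q$ and $1-g_i$, so it is at least $h_i$. Thus $Y_n$ dominates a sum of independent Bernoulli variables with means $h_i$. That sum is at most 2 with probability at most $m_n(1+\Sigma+\Sigma^2/2)$, where $\Sigma=\sum_{i<n}h_i/(1-h_i)\le H_n/q$.

(b) Call the process with $h_i=g_i=0$ the *pure urn*. Its error probability is $f(Z_n)$, where $f(z)=z-\kappa z(1-z)$. Define
$$Q^{(1)}_n=\frac{W_n}{Y_n-1},\qquad Q^{(2)}_n=\frac{W_n(W_n+1)}{(Y_n-1)(Y_n-2)} .$$
When $Y_n>r$ we have $Z_n^r\le Q_n^{(r)}\le n^r$. If $W_n\ge1$, a wrong action multiplies $Q_n^{(r)}$ by $1+r/W_n$ and a correct one multiplies it by $1-r/Y_n$. Since $f(Z_n)/W_n-(1-f(Z_n))/Y_n=-\kappa/n$, the pure urn satisfies
$$E[Q^{(r)}_{n+1}\mid\text{past}]=(1-r\kappa/n)\,Q^{(r)}_n. \tag{4}$$
This also holds when $W_n=0$.

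The two possible values of $Q^{(1)}_{i+1}$ differ by $i/(Y_i(Y_i-1))$. Under (2), its conditional mean therefore exceeds the value in (4) by at most $2g_i/i$. Iterating from $\tau$ gives, on $\{\tau\le n\}$,
$$E[Z_n\mid\text{past at }\tau]\le\tau(\tau/n)^\kappa+\sum_{1\le i<n}\frac{2g_i}{i}\Big(\frac{i+1}{n}\Big)^\kappa .$$
Together with $Z_n\le1$, this proves (b).

(c) Agent $i+1$ is correct with probability at most $h_i+(1+\kappa)Y_i/i$. Hence
$$E[Y_n\mid Y_s=0]\le\sum_{s\le i<n}h_i(n/i)^{1+\kappa}\le n/4 .$$
By Markov's inequality, $P(Z_n\ge1/2)\ge m_s/2$.

(d) We compare the equilibrium with the pure urn. Let $V$ be nondecreasing and convex on $\{0,\dots,i+1\}$. Write $\Delta$ for the forward difference and $f_w=f(w/i)$. One step of the pure urn maps $V$ to $T_iV(w)=V(w)+f_w\Delta V(w)$, and
$$\Delta T_iV(w)=(1-f_w)\Delta V(w)+f_{w+1}\Delta V(w+1),$$
$$\Delta^2T_iV(w)=(1-f_w)\Delta^2V(w)+f_{w+2}\Delta^2V(w+1)+(\Delta^2f_w)\,\Delta V(w+1).$$
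As $f$ is convex with values in $[0,1]$, the function $T_iV$ is again nondecreasing and convex. In equilibrium,
$$EV(W_{i+1})-ET_iV(W_i)=E\big[\Delta V(W_i)\,\big(g_i(1-Z_i)^2-h_iZ_i^2\big)\big].$$
The first factor is nonnegative and nondecreasing in $W_i$. The second is nonincreasing, and has nonpositive mean for $i\ge N$ by (3). By Chebyshev's association inequality, the right side is at most zero.

Backward induction now bounds $EZ_n^r$ by its value in a pure urn started from $W_s$ at time $s$. Apply (4) on $\{Y_s\ge3\}$, and (a) on the complement. ■

## III. Rate of Convergence

### A. The optimal rate

For regular signals and $1/k\le a\le1$, put
$$\beta_j(a)=\frac{\sigma_j\,k\rho_j(a)}{ka-1+\sigma_j},$$
and define
$$\gamma_1=0,\qquad\gamma_2=\kappa,\qquad\gamma_k=1-\max_{j\in\{0,1\}}\ \min_{1/k\le a\le1}\beta_j(a)\quad(k\ge3).$$
For $k\ge2$ we have $0<\gamma_k<1$, because $\beta_j$ is positive and $\beta_j(1/k)=k\rho_j(1/k)<1$. If $\sigma_j=1$, then $\beta_j(a)=\rho_j(a)/a$ is nondecreasing, so its minimum is $k\rho_j(1/k)$.

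**Theorem 1:** Let signals be regular, and let $k,N\ge1$.

(i) If $\gamma_k<\gamma<1$, no profile satisfies $\sum_{i\le n}\varepsilon_i=O(n^{1-\gamma})$. In particular, none satisfies $\varepsilon_n=O(n^{-\gamma})$.

(ii) If $\gamma<\gamma_k$, some profile satisfies $\varepsilon_n=O(n^{-\gamma})$. For $k=2$ this also holds at $\gamma=\gamma_2$.

*Proof of (i):* Suppose that $\sum_{i\le n}\varepsilon_i=O(n^{1-\gamma})$ with $0<\gamma<1$. We show that $\gamma\le\gamma_k$.

Let $S_n$ count the ones among the first $n$ actions, and let $X_n=S_n/n$. Both $E_0X_n$ and $E_1(1-X_n)$ are $O(n^{-\gamma})$. Summing along powers of two and using the monotonicity of $S_n$, we see that $X_n\to0$ almost surely in state 0.

For $i\ge N$, let $h_i$ and $a_i$ be the probabilities that agent $i+1$ chooses 1 in state 1 when her sample contains, respectively, no ones and a single one. Let $g_i$ and $b_i$ be the same probabilities in state 0. Write $\rho=\rho_1$ and $\sigma=\sigma_1$, so that $g_i\ge\rho(h_i)$ and $b_i\ge\rho(a_i)$. Put
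$$A_s=1+\sum_{N\le i<s}h_i,\qquad B_s=1+\sum_{N\le i<s}g_i,\qquad\Pi(s,n)=\exp\sum_{s\le i<n}\frac{ka_i}{i}.$$

*Step 1: mistaken dissent multiplies.* We claim that for some $s_0\ge N$,
$$B_s\exp\sum_{s\le i<n}\frac{kb_i}{i}\le Cn^{1-\gamma}\qquad(s_0\le s\le n). \tag{5}$$
Let $p_i=P_0(x_{i+1}=1\mid\text{past})$. Then $p_i\ge g_i(1-X_i)^k$ and $p_i\ge X_i(kb_i-k^2X_i)$.

Lévy's extension of the Borel–Cantelli lemma [13, Theorem 12.15] says that $S_s/\sum_{i<s}p_i\to1$ almost surely on $\{\sum p_i=\infty\}$. So if $B_s\to\infty$, then $\liminf S_s/B_s\ge1$ almost surely in state 0. If $B_s$ is bounded, we use instead that $\{S_s\ge2\}$ is eventually possible in state 1, and hence in state 0. In either case there is $c_1>0$ such that the event $\mathcal A_s=\{S_s-1\ge c_1B_s\}$ has $P_0$-probability at least $c_1$ for all large $s$.

When $S_i\ge2$, the conditional mean of $1/(S_{i+1}-1)$ is $(1-p_i/S_i)/(S_i-1)$. Hence, on $\mathcal A_s$,
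$$M_n=\frac{S_s-1}{S_n-1}\exp\sum_{s\le i<n}\frac{p_i}{S_i}$$
is a supermartingale starting at 1. Also $E_0\sum_{i\ge s}X_i/i\to0$ as $s\to\infty$. For large $s$, the events $\mathcal A_s$, $\{M_n\le2\}$ and $\{\sum_{i\ge s}X_i/i\le1\}$ therefore hold together with probability at least $c_1/4$. On their intersection,
$$S_n\ge\tfrac12c_1e^{-k^2}B_s\exp\sum_{s\le i<n}\frac{kb_i}{i}.$$
Since $E_0S_n=O(n^{1-\gamma})$, this proves (5).

*Step 2: justified dissent must be able to take over.* We claim that for every $\eta\in(0,1)$ there are arbitrarily large $n$, each with some $s\in[s_0,n]$, such that
$$A_s\Pi(s,n)\ge n^{1-\eta}. \tag{6}$$
Suppose not. Fix $r\ge s_0$ such that $\{S_r<r\}$ is possible in state 0, and hence in state 1. For $m\ge r$, the event $\mathcal E=\{S_m\le r+A_m\}$ has positive $P_1$-probability. Indeed, each agent $i+1\in(r,m]$ may draw only zeros and then choose 0 unless $h_i=1$.

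Take $m$ large, and let $T$ be the first $n\ge m$ with $X_n>n^{-\eta/2}$. For $m\le i<T$, the next action is 1 with probability at most $h_i+(ka_i+k^2i^{-\eta/2})S_i/i$. Since $\sum i^{-1-\eta/2}<\infty$,
$$E_1[S_{n\wedge T}\mid\mathcal E]\le C\Big(A_m\Pi(m,n)+\sum_{m\le i<n}h_i\Pi(i+1,n)\Big)\le Cn^{1-\eta}\log n,$$
with constants independent of $m$. For the last inequality, split the sum into $O(\log n)$ blocks $[s',s)$ with $s\le2s'$. Each block contributes at most $2^kA_s\Pi(s,n)\le2^kn^{1-\eta}$.

If $2^lm\le T<2^{l+1}m$, then $S_T>(2^lm)^{1-\eta/2}$. Markov's inequality gives
$$P_1(T<\infty\mid\mathcal E)\le C\sum_{l\ge0}(2^lm)^{-\eta/2}\log(2^{l+1}m),$$
which is less than 1 for large $m$. So $X_n\to0$ with positive probability in state 1. This contradicts $E_1(1-X_n)\to0$.

*Step 3: comparing the two states.* Choose pairs $(s,n)$ satisfying (6) with $\eta\to0$ and $n\to\infty$. Along a subsequence,
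$$\frac{\log(n/s)}{\log n}\to t\in[0,1],\qquad\frac{\log(s/B_s)}{\log n}\to\xi\in[0,1-t],$$
and the average of $a_i$ over $[s,n)$ with weights $1/i$ tends to some $a$. (Take the average to be 0 if $s=n$.)

Jensen's inequality gives $B_s/s\ge\rho(A_s/s)$, so $A_s/s=O((B_s/s)^{\sigma'})$ for every $\sigma'\in(0,\sigma)$. It also shows that the weighted average of $b_i$ is at least $\rho(a)-o(1)$. Taking logarithms in (6) and (5), we obtain
$$\sigma\xi\le(ka-1)t,\qquad 1-\gamma\ge1-t-\xi+k\rho(a)t .$$
If $t=0$, then $\xi=0$ and $\gamma\le0$, which is excluded. So $t>0$ and $a\ge1/k$. The first inequality now gives $k\rho(a)t\ge\beta_1(a)(t+\xi)$. As $\min\beta_1\le1$, the second gives $1-\gamma\ge\min\beta_1$. Exchanging the states gives $1-\gamma\ge\min\beta_0$. This settles $k\ge3$, and also $k=1$, where $\beta_j(1)=1$.

When $k=2$, a sample with a single one is also a sample with a single zero. Apply (5) and its mirror image at $s=s_0$. The weighted averages of $2b_i$ and of $2(1-a_i)$ are both at most $1-\gamma+o(1)$. By Jensen's inequality and $\rho(1-q)=q$, one of them is at least $2q$. Hence $\gamma\le\kappa$. ■

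*Proof of (ii):* The case $k=1$ is trivial.

For $k=2$, the first $N$ agents and all agents with a split sample use the balanced test. After an agreeing sample, agent $n+1$ uses that test with probability $\min\{1,8/n\}$ and copies the sample otherwise. Errors follow (2), with $h_n\ge4/n$ and $g_n\le4/n$ for large $n$. Lemma 1(a) gives $E\tau^2<\infty$, and Lemma 1(b) gives $\varepsilon_{n+1}\le z_n+g_n=O(n^{-\kappa})$.

Now let $k\ge3$ and $0<\gamma<\gamma_k$. Choose $\delta>0$ and $a_j\in(1/k,1]$ such that $\beta_j(a_j)+2\delta<1-\gamma$ for $j=0,1$. Put
$$L_j=1+\frac{\sigma_j}{ka_j-1},\qquad\text{so that}\qquad k\rho_j(a_j)(1-1/L_j)=\beta_j(a_j).$$
Fix an integer $R\ge2\max_jL_j/\delta$. From some large index on, divide time into consecutive stages $[s,s^R)$, with targets 0 and 1 in alternation. In a stage with start $s$ and target $j$, agent $n+1$ acts as follows.

- If at least two of her draws are $j$, she chooses $j$.
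- If exactly one is $j$ and $n<s^{L_j}$, she uses an optimal test for $j$ of power $a_j$.
- If none is $j$ and $n<2s$, she uses an optimal test for $j$ with false alarm probability $s^{\delta-1}$.
- Otherwise she chooses $1-j$.

Fix the state, and a stage with large start $s$ whose target is correct. We bound the error for $s^R\le n<s^{R^3}$. These intervals cover all large $n$.

*Step 1: concentration.* Put $\zeta=\delta/(16k^2)$ and $D=s^{\delta\sigma_\theta/4}$, and let $\eta>0$ be a sufficiently small constant. Let $U$ be either $W$ or $Y$, and let $p_i$ be the conditional probability that $U_{i+1}=U_i+1$. For $\lambda=\pm\eta$, the process
$$\exp\Big(\lambda(U_n-U_m)-(e^\lambda-1)\sum_{m\le i<n}p_i\Big)$$
is a supermartingale. So, outside an event of probability at most $4s^{2R^3}e^{-\eta D}$, both counts satisfy
$$\Big|U_n-U_m-\sum_{m\le i<n}p_i\Big|\le\eta\sum_{m\le i<n}p_i+D\qquad(s\le m\le n\le s^{R^3}). \tag{7}$$
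The exceptional probability is smaller than every power of $1/s$, so we may assume (7). Induction on $n$ then gives two implications, for fixed $\nu>0$, numbers $\iota_i\ge0$ and large $s$:
$$p_i\ge\nu U_i/i\text{ on }[m,n),\ \ U_m\ge2D\ \Longrightarrow\ U_n\ge\tfrac14U_m(n/m)^{(1-\eta)\nu}, \tag{8}$$
$$p_i\le\iota_i+\nu U_i/i\text{ on }[m,n)\ \Longrightarrow\ U_n\le2\Big(U_m+D+2\sum_{m\le i<n}\iota_i\Big)(n/m)^{(1+\eta)\nu}. \tag{9}$$

*Step 2: the correct action takes over, from any history.* In this step we drop the subscript $\theta$. For $s\le i<s^L$, the next agent is correct with probability at least $\varphi(Y_i/i)$, where
$$\varphi(y)=kay(1-y)^{k-1}+P(\mathrm{Bin}(k,y)\ge2).$$
Comparing term by term with $y=E\,\mathrm{Bin}(k,y)/k$ shows that $\varphi(y)>y$ on $(0,1)$. Also $\varphi(y)/y\to ka>1$ as $y\to0$. So $\varphi(y)\ge\nu y$ on $[0,1-\zeta]$ for some $\nu>1$ independent of $\eta$, and $\varphi(y)\ge(1-\eta)kay$ on some interval $[0,y_0]$.

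The test in the third rule has power $s^{-\sigma(1-\delta)+o(1)}$, and each agent in $(s,2s]$ is correct with at least this probability. By (7), $Y_{2s}\ge s^{1-\sigma+\sigma\delta/2}$. If $Y_i\le y_0i$ throughout $[2s,n)$, then (8) gives
$$Y_n/n\ge c\,s^{-\sigma(1-\delta/2)}(n/s)^{(1-\eta)^2ka-1}.$$
For small $\eta$, the right side exceeds 1 at $n=\lceil s^{L'}\rceil$ for some constant $L'\in(1,L)$. Hence $Y_m>y_0m$ for some $m\in[2s,s^{L'}]$. Apply (8) again from $m$, with $(1-\eta)\nu>1$. It shows that $Z_{m'}\le\zeta$ for some $m'$ with $m\le m'\le Cm\le s^L$.

*Step 3: errors remain few.* Let $s'=s^R$ be the start of the next stage, and let $j=1-\theta$ be its target. Outside the interval $[s',s'^{L_j})$, an error requires at least two wrong draws, because $k\ge3$. Its probability is then at most $k^2Z_i^2$, which is at most $\delta Z_i/4$ if $Z_i\le4\zeta$. Over any period outside that interval which starts with $Z_m\le\zeta$, (9) and induction give
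$$W_n\le2(W_m+D)(n/m)^{\delta/2}\qquad\text{and}\qquad Z_n\le4\zeta. \tag{10}$$
Starting from $m'$, this gives $W_{s'}\le4s^{L_\theta}s'^{\delta/2}\le4s'^{\delta}$.

Inside the interval, the error probability is at most
$$s'^{\delta-1}\mathbf 1\{i<2s'\}+k\rho_j(a_j)Z_i+k^2Z_i^2. \tag{11}$$
There $n/s'\le n^{1-1/L_j}$. As long as $k^2Z_i\le\eta$, (9) gives
$$W_n\le Cs'^{\delta}(n/s')^{(1+\eta)(k\rho_j(a_j)+\eta)}\le Cn^{\beta_j(a_j)+2\delta}\le Cn^{1-\gamma}.$$
This bound itself keeps $k^2Z_n\le\eta$, so it holds through the end of the interval. From there, (10) extends $W_n=O(n^{1-\gamma})$ up to $s^{R^3}$. The conditional error probability is at most (11) throughout $[s^R,s^{R^3})$, and so it is $O(n^{-\gamma})$. ■

Part (i) applies to every equilibrium. For every sample size, the expected number of mistakes among the first $n$ agents exceeds a fixed positive power of $n$ infinitely often. By contrast, Bayesian agents who observe only their immediate predecessor make finitely many mistakes in expectation when $\alpha<1$ [11].

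### B. The equilibrium rate

**Theorem 2:** Let $k=2$, and let signals be symmetric with tail index $\alpha\in(0,\infty]$. Put $\psi=\kappa/(1+\kappa)$. The equilibrium has the following properties.

(i) If $2\kappa\alpha\le1$, then $\varepsilon_n=\Theta(n^{-\kappa})$ for every $N$.

(ii) If $2\kappa\alpha>1$, then $\varepsilon_n=\Omega(n^{-\kappa})$ and $G_0(\varepsilon_n)\le n^{-\psi+o(1)}$ for every $N$.

(iii) If $2\kappa\alpha>1$, there is $N_0$, depending only on the signals, such that for every $N\ge N_0$ both exponents in (ii) are attained:
$$\limsup_{n\to\infty}\frac{\log(1/\varepsilon_n)}{\log n}=\kappa,\qquad\liminf_{n\to\infty}\frac{\log(1/G_0(\varepsilon_n))}{\log n}=\psi .$$

*Proof:* We return to the notation of Proposition 1 and Lemma 1. By (1) and (3), it suffices to prove each statement with $z_n$ in place of $\varepsilon_n$.

*Step 1: bounds valid for all $\alpha$ and $N$.* For $N\le i<n$ we have $h_i\ge G_0(v_i)\ge G_0(m_n)$. Therefore
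$$(n-N)G_0(m_n)\le\log(1/m_n).$$
This forces $m_n\to0$. Together with (1), it gives $G_0(m_n)=O(n^{-1}\log n)$ and
$$G_0(\bar m_n)\le n^{-1+o(1)}. \tag{12}$$
Lemma 1(d) now gives $z_n\to0$, and so $h_n\to0$.

Once $h_n\le\kappa$, (2) gives $\varepsilon_{n+1}\ge(1-\kappa)z_n$, that is, $z_{n+1}\ge(1-\kappa/(n+1))z_n$. Thus $z_n/\prod_{i\le n}(1-\kappa/i)$ is eventually nondecreasing. It follows that $z_n=\Omega(n^{-\kappa})$, and that $n^\kappa z_n$ either is bounded or tends to infinity.

Finally, insert $g_i\le4h_iz_i$ for $i\ge N$ into Lemma 1(b). The discrete Gronwall inequality gives
$$n^\kappa z_n\le\big(C+E\min\{n^\kappa,\tau^{1+\kappa}\}\big)\exp\Big(16\sum_{N\le i<n}\frac{h_i}{i}\Big). \tag{13}$$
The exponential factor is $n^{o(1)}$ because $h_i\to0$.

*Step 2: proof of (i).* Suppose that $n^\kappa z_n\to\infty$. Since $h_n\ge G_0(z_n^2)\ge cz_n^{2\alpha}$ and $2\kappa\alpha\le1$, we get $nh_n\to\infty$. Then $H_n/\log n\to\infty$, and $\tau$ has all moments by Lemma 1(a). By (13), $z_n\le n^{-\kappa+o(1)}$. So $h_n\le G_0(2z_n)$ is polynomially small, and $\sum h_i/i<\infty$. A second use of (13) shows that $n^\kappa z_n$ is bounded, a contradiction.

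*Step 3: proof of (ii).* Suppose first that $\alpha<\infty$, and take $0<b<1/\alpha$. Then $b<2\kappa<1+\kappa$, so
$$\min\{n^\kappa,\tau^{1+\kappa}\}\le n^{\kappa-b\psi}\tau^b .$$
By (12) and Lemma 1(a), $E\tau^b<\infty$. Hence (13) gives $z_n\le n^{-b\psi+o(1)}$, and we let $b\uparrow1/\alpha$.

If $\alpha=\infty$, apply Lemma 1(d) with $s=\lfloor n^{\psi-\eta}\rfloor$ to get $z_n\le\bar m_s+n^{-\eta}$. By (1) and (12),
$$G_0(z_n)\le G_0(2\bar m_s)+G_0(2n^{-\eta})\le s^{-1+o(1)},$$
and we let $\eta\downarrow0$.

*Step 4: each overshoot causes another.* Call $s\ge N$ an *overshoot* if $H_s\ge s^{1/3}$. We show that every sufficiently large overshoot $s$ is followed by an overshoot $n>s$ with
$$G_0(z_n)\ge n^{-\psi-o(1)}. \tag{14}$$
In this step $o(1)$ refers to $s\to\infty$, and all constants and thresholds are independent of $N$.

Fix a finite $\alpha'\le\alpha$ with $\omega=2\kappa\alpha'-1>0$. Fix an integer $R\ge2$ with $\omega R>2(1+\kappa)\alpha'$. Put $\delta_t=G_0(4\bar m_t)$. For $N\le t\le i$, (1), (3) and Lemma 1(d) give
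$$h_i\le\delta_t+Ct^{2(1+\kappa)\alpha'}i^{-1-\omega}.$$
So for all sufficiently large $t\ge N$,
$$\sum_{i\ge t^R}(h_i-\delta_t)^+\le1. \tag{15}$$

Let $s$ be a large overshoot, and put $t=s^R$, $\delta=\delta_t$ and $\ell=\lceil1/\delta\rceil$. Since $H_t\ge H_s\ge s^{1/3}$, both $\delta_s$ and $\delta$ are smaller than every power of $1/s$. In particular, $t^R\delta_s\le1$ and $\ell\ge t^R$.

Using (15) at $s$, the sum of $h_i$ over $[t,t^R)$ is at most 2. Using (15) at $t$, the sum over $[t^R,\ell)$ is at most 2. As $-\log(1-h_i)\le h_i/q$, we obtain
$$m_\ell\ge e^{-4/q}m_t .$$
So a history with no correct action up to $t$ has a fixed chance of remaining so up to $\ell$.

Dissent after $\ell$ takes much longer to prevail. By (15),
$$\sum_{i\ge\ell}h_i\,i^{-1-\kappa}\le\delta\sum_{i\ge\ell}i^{-1-\kappa}+\ell^{-1-\kappa}\le(2+1/\kappa)\,\delta^{1+\kappa}.$$
Set $n=\lfloor(8+4/\kappa)^{-1/\kappa}\delta^{-1/\psi}\rfloor$, so that the right side is at most $n^{-\kappa}/4$. Since $\psi<1/2$, we have $n\ge2\ell$. Lemma 1(c) gives
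$$z_i\ge v_i\ge m_\ell/8\ge cm_t\qquad(\ell\le i\le n).$$
Both $cm_t$ and $4\bar m_t$ equal $m_t^{1+o(1)}$. By (1), $G_0(cm_t)=\delta^{1+o(1)}=n^{-\psi+o(1)}$, which proves (14). Moreover,
$$H_n\ge\sum_{\ell\le i<n}G_0(v_i)\ge n^{1-\psi-o(1)}\ge n^{1/3},$$
so $n$ is an overshoot.

*Step 5: proof of (iii).* We have $H_N=N\log(1/q)\ge N^{1/3}$ for $N\ge2$. If $N$ also exceeds the threshold of Step 4, there is an infinite sequence of overshoots satisfying (14). Together with (ii), this gives the lower limit.

For each overshoot $s$, apply Lemma 1(d) at $n=\lfloor\exp(s^{1/4})\rfloor$. Here $\bar m_s$ is smaller than every power of $1/n$, and $s=n^{o(1)}$. Hence $z_n\le n^{-\kappa+o(1)}$ along this sequence. Together with (ii), this gives the upper limit. ■

To interpret Theorem 2, we record the rates in the two classical networks, in which only the first agent observes nobody. They are in substance known [7], [11], and we include the short argument.

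**Proposition 2:** Let signals be symmetric with tail index $\alpha\in(0,\infty]$. In equilibrium, $G_0(\varepsilon_n)=n^{-1+o(1)}$ if agents observe their immediate predecessor, and $G_0(\varepsilon_n)\ge n^{-1-o(1)}$ if they observe all predecessors.

*Proof:* Suppose that a positive nonincreasing sequence satisfies $y_{n+1}\ge y_n(1-G_0(Cy_n))$. We claim that $G_0(y_n)\ge n^{-1-o(1)}$. We may assume $y_n\to0$. For large $n$ there is then $i<n$ with $2y_n\le y_i\le4y_n$. So $1/2\ge y_n/y_i\ge1-nG_0(4Cy_n)$, and (1) proves the claim.

With observation of the predecessor,
$$\varepsilon_n-\varepsilon_{n+1}=\int_0^{\varepsilon_n}\frac{\varepsilon_n-r}{1-r}\,dG_0(r)\in\Big[\tfrac12\varepsilon_nG_0(\varepsilon_n/2),\ \varepsilon_nG_0(\varepsilon_n)\Big].$$
The claim gives one bound. The other follows from $(n-1)G_0(\varepsilon_n/2)\le2\log(1/\varepsilon_n)$, as in (12).

With complete observation, let $y_n$ and $y_n'$ be the probabilities that the first $n$ actions are all wrong and all correct. Put $\pi=y_n/(y_n+y_n')$. The next step decreases them by $y_nG_0(\pi)$ and by $y_n'G_1(\pi)\le y_nG_0(\pi)$, respectively. So $y_n'-y_n\ge\kappa$ and $\pi\le y_n/\kappa$. The claim applies, and $\varepsilon_n\ge y_n$. ■

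## IV. Examples

**Example 1 (binary signals).** Let the signal equal the state with probability $1-q$. Then $\rho_j(a)=aq/(1-q)$ for $a\le1-q$, and
$$\gamma_2=1-2q,\qquad\gamma_k=\frac{1-2q}{1-q}\quad\text{for every }k\ge3 .$$
A third observation improves the optimal exponent, and further observations do not. No fixed sample size approaches the exponent 1 that is attainable under complete observation [10].

**Example 2 (polynomial tails).** The example in [9] has $G_0(r)=2r-r^2$ and $G_1(r)=r^2$. The rates found there are $\Theta(1/\log n)$ for one random observation and $\Theta(1/n)$ for the immediate predecessor. Here $\kappa=1/2$ and $\alpha=1$, so two random observations give $\varepsilon_n=\Theta(n^{-1/2})$ in equilibrium.

Also $\sigma_j=1/2$ and $\rho_j(a)=(1-\sqrt{1-a})^2$. Both $\rho_j(a)/a^2$ and $a^2/(2ka-1)$ increase on $[1/k,1]$, so
$$\gamma_k=1-\big(\sqrt k-\sqrt{k-1}\big)^2\qquad(k\ge3).$$

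This example lies exactly on the threshold $2\kappa\alpha=1$. If the unconditional private belief is instead $\mathrm{Beta}(4,4)$, then $\alpha=4$ and $\kappa=35/128$. For large $N$, the equilibrium exponent with two samples oscillates between $35/652\approx0.054$ and $35/128\approx0.273$. Observation of the predecessor gives $1/4$.

**Example 3 (Gaussian signals).** Let the means be $d$ standard deviations apart, and let $\Phi$ be the standard normal distribution function. Then
$$\kappa=2\Phi(d/2)-1,\qquad\gamma_k=1-k\,\Phi\big(\Phi^{-1}(1/k)-d\big)\quad(k\ge3).$$
By Proposition 2, observation of the predecessor gives $\log(1/\varepsilon_n)\sim d\sqrt{2\log n}$, and complete observation is asymptotically no better. With two random observations and large $N$, Theorem 2 gives $\log(1/\varepsilon_n)\sim\kappa\log n$ along one subsequence and $\log(1/\varepsilon_n)\sim d\sqrt{2\psi\log n}$ along another. Random sampling is thus infinitely often far ahead of both classical networks, and infinitely often behind observation of the predecessor.

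## V. Conclusion

We have measured the cost of repeated sampling suggested in [9]. For every sample size and every regular signal structure, anonymous uniform sampling limits the exponent of the error to an explicit $\gamma_k<1$, and suitable rules approach this limit. Bayesian agents with two samples and symmetric signals attain it when strong signals are common enough. Otherwise their learning can proceed in waves, and no single exponent ranks their network against the classical ones.

Three questions are not settled here. The oscillation is proved for $N\ge N_0$; for smaller $N$, one sufficiently late overshoot would start it, but we have not shown that one must occur. For $k\ge3$ we bound the equilibrium rate but do not determine it. Finally, Theorem 1(ii) remains true when agents see whom they sample, but the other main results use anonymity, and the exact exponents with visible identities remain to be found.

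## References

[1] Acemoglu D., Dahleh M., Lobel I. and Ozdaglar A., "Bayesian Learning in Social Networks," *Review of Economic Studies*, vol. 78, no. 4, pp. 1201–1236, 2011.

[2] Arieli I., Babichenko Y. and Mueller-Frank M., "Sequential Naive Learning," arXiv:2101.02897, 2021.

[3] Banerjee A. and Fudenberg D., "Word-of-mouth Learning," *Games and Economic Behavior*, vol. 46, pp. 1–22, 2004.

[4] Brandl F., Huang W. and Jain A., "On the Inefficiency of Social Learning," arXiv:2602.08812, 2026.

[5] Cover T., "Hypothesis Testing with Finite Statistics," *Annals of Mathematical Statistics*, vol. 40, no. 3, pp. 828–835, 1969.

[6] Drakopoulos K., Ozdaglar A. and Tsitsiklis J., "On Learning with Finite Memory," *IEEE Transactions on Information Theory*, vol. 59, no. 10, 2013.

[7] Hann-Caruthers W., Martynov V. and Tamuz O., "The Speed of Sequential Asymptotic Learning," *Journal of Economic Theory*, vol. 173, pp. 383–409, 2018.

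[8] Hill B., Lane D. and Sudderth W., "A Strong Law for Some Generalized Urn Processes," *Annals of Probability*, vol. 8, no. 2, pp. 214–226, 1980.

[9] Lobel I., Acemoglu D., Dahleh M. and Ozdaglar A., "Lower Bounds on the Rate of Learning in Social Networks," *Proceedings of the American Control Conference*, 2009.

[10] Peres Y., Rácz M., Sly A. and Stuhl I., "How Fragile Are Information Cascades?" *Annals of Applied Probability*, vol. 30, no. 6, pp. 2796–2814, 2020.

[11] Rosenberg D. and Vieille N., "On the Efficiency of Social Learning," *Econometrica*, vol. 87, no. 6, pp. 2141–2168, 2019.

[12] Smith L. and Sørensen P., "Rational Social Learning with Random Sampling," working paper, 2020.

[13] Williams D., *Probability with Martingales*, Cambridge University Press, 1991.
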